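# MAP estimators beyond Banach spaces: convergence of most likely balls, and Gaussian priors without modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posteriors with a Gaussian series prior and a continuous potential that is bounded below. On every separable complete metric linear space, locally convex or not, the centres of asymptotically most likely small balls converge along subsequences to minimizers of the Onsager–Machlup functional. The existence of MAP estimators does not extend in this way. For every centred Gaussian prior of full support on an infinite-dimensional separable Banach space and every $0<p<1$, we construct a $p$-norm, arbitrarily close to the given norm, for which no such posterior has a strong or a weak mode. Finally, in $p$-Banach spaces that embed into an $\ell^\infty$-sum of $L^p$ spaces, the most likely $\delta$-balls of the prior lie within $O(\delta^p\log(1/\delta)^{(1-p)/2})$ of the origin, and no smaller order holds throughout this class.

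## 1 Introduction

In the 2020 manuscript [13], Wacker set out to carry the theory of MAP estimators of Dashti, Law, Stuart and Voss [4] from Hilbert spaces to Banach spaces. Its main statement is that the centres $z^\delta$ of the $\delta$-balls of largest posterior mass have a subsequence converging to a point of the Cameron–Martin space. The programme was completed by Klebanov and Wacker [8] for diagonal priors on $\ell^p$, $1\le p<\infty$, and by Lambley [9] for all separable Banach spaces and continuous potentials with a subquadratic lower bound.

These works rest on upper bounds for the ratio

$$\frac{\mu_0(B_\delta(z^\delta))}{\mu_0(B_\delta(0))},$$

where $\mu_0$ is the Gaussian prior. The bounds come from Anderson's inequality, which requires convex balls. We ask what remains without convexity, for Gaussian series priors and continuous potentials that are bounded below.

1. Subsequential convergence of $z^\delta$ to an Onsager–Machlup minimizer holds in every separable complete metric linear space (theorem 1).
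2. The limit need not be a MAP estimator. For any prior of full support on an infinite-dimensional separable Banach space, an arbitrarily small non-convex change of the norm removes all strong and weak modes of all these posteriors at once. The Onsager–Machlup formula stays valid (theorem 2).
3. The convergence becomes slower. In a Banach space, a most likely $\delta$-ball of the prior is centred within $\delta$ of the origin. For $p$-Banach spaces that embed into an $\ell^\infty$-sum of $L^p$ spaces, $0<p<1$, the optimal order is $\delta^p\log(1/\delta)^{(1-p)/2}$ (theorem 3).

### 1.1 Gaussian measures in Banach and metric linear spaces

Throughout, $X$ is a real vector space that is complete and separable in a metric $\rho(x-y)$. The function $\rho$ is subadditive, with $\rho(tx)\le\rho(x)$ for $|t|\le1$ and $\rho(tx)\to0$ as $t\to0$. We write $B_\delta(z)$ for open balls.

A *$p$-norm*, $0<p\le1$, is an absolutely homogeneous function $\|\cdot\|$, positive away from $0$, whose $p$-th power is subadditive. If $\rho=\|\cdot\|^p$, we call $X$ a *$p$-Banach space* and measure radii with $\|\cdot\|$, which only relabels the balls.

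The dual of $X$ may be trivial, as it is for $L^p(0,1)$ with $p<1$. We therefore take $\mu_0$ to be the law of an almost surely convergent series $\sum_k\xi_kh_k$, where the $\xi_k$ are independent standard normal variables and the $h_k\in X$ are not all zero. This covers every nontrivial centred Gaussian measure on a separable Banach space [2, Theorem 3.5.1]. The Cameron–Martin norm is

$$|z|_E=\inf\Big\{|a|: a\in\ell^2,\ z=\sum_k a_kh_k\Big\},$$

where $|\cdot|$ is the Euclidean norm, and $E$ is the set on which it is finite. The posterior and its Onsager–Machlup functional are

$$d\mu=Z^{-1}e^{-\Phi}\,d\mu_0,\qquad I(z)=\Phi(z)+\tfrac12|z|_E^2 .$$

Balls of exactly maximal mass need not exist for general measures [10, 11]. Following [8], we call $(z^\delta)$ an *asymptotic maximizing family* (AMF) if

$$\frac{\mu(B_\delta(z^\delta))}{\sup_z\mu(B_\delta(z))}\to1\qquad(\delta\to0).$$

A point $x$ is a *strong mode*, or MAP estimator, if the constant family $x$ is an AMF [4]. It is a *weak mode* if $\limsup_{\delta\to0}\mu(B_\delta(z))/\mu(B_\delta(x))\le1$ for every $z\in X$ [1].

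### 1.2 The centred ball is the wrong denominator

Without convexity, the ball around $0$ can have negligible mass compared with its translates. We therefore work with

$$M_\delta=\sup_{z\in X}\mu_0(B_\delta(z)),\qquad F_\delta(z)=-\log\frac{\mu_0(B_\delta(z))}{M_\delta}\in[0,\infty].$$

Separability gives $M_\delta>0$. In a Banach space, Anderson's inequality says that $F_\delta(0)=0$. We will see that MAP estimators exist exactly when $F_\delta(0)\to0$.

Measures without modes are known in other settings [7, 10]. For Gaussian priors of full support on separable Banach spaces and potentials as in [9], however, all the small-ball notions of mode classified in [7] coincide and are attained. Theorem 2 shows that this is unstable under non-convex perturbations of the norm.

### 1.3 Construction of barycentres

We compare the centre of a ball with its Gaussian barycentre, which lies in $E$. In a Banach space the barycentre belongs to the closed ball. In $L^p(0,1)$ with $p<1$ every ball has the whole space as its convex hull, so another argument is needed.

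The prior conditioned on a likely ball turns out to be subgaussian. We approximate its barycentre by an average of independent samples, as in Maurey's empirical method. The error is controlled by the solution of Talagrand's convexity problem due to Hua, Song and Tudose [5]. Among our theorems, only theorem 1 needs this result. In the setting of theorem 2 the barycentre stays in a slightly larger norm ball, and theorem 3 has a separate proof.

## 2 Small ball probabilities for Gaussian measures without convexity

The three technical statements listed in section 2 of [13] are replaced by the following.

1. In a $p$-Banach space, $\mu_0(B_\delta(z))/M_\delta$ has Gaussian decay in $\|z\|$, uniformly in small $\delta$.
2. If $\delta_n\to0$ and $F_{\delta_n}(z_n)$ is bounded, then $(z_n)$ has a convergent subsequence.
3. The functions $F_\delta$ $\Gamma$-converge to $\frac12|\cdot|_E^2$.

### 2.1 How to compute in coordinates

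Let $\gamma$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$, and let $P_n$ be truncation to the first $n$ coordinates. Let $Y$ be the Borel subspace on which $Tx=\sum_kx_kh_k$ converges. Then $\gamma(Y)=1$ and $\mu_0=\gamma\circ T^{-1}$.

For $a\in\ell^2$ and Borel sets $A$, the Cameron–Martin formula reads

$$\gamma(A+a)=\int_A e^{-\langle a,x\rangle-|a|^2/2}\,d\gamma(x).\tag{1}$$

In particular $Y$ meets $Y+a$, so $\ell^2\subset Y$. The Cauchy–Schwarz inequality and a second use of (1) give

$$\gamma(A+a)^2\le e^{|a|^2}\,\gamma(A)\,\gamma(A+2a).\tag{2}$$

For $A\subset X$ we have $T^{-1}(A+Ta)=T^{-1}A+a$. Hence (2) also holds for $\mu_0$ and shifts $g\in E$, with $|g|_E$ in place of $|a|$. For balls it becomes

$$F_\delta(0)+F_\delta(2g)\le2F_\delta(g)+|g|_E^2.\tag{3}$$

**Lemma 1.** *The infimum defining $|z|_E$ is attained for $z\in E$, and the sets $\{|z|_E\le R\}$ are compact in $X$.*

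*Proof.* Fix $\varepsilon>0$ and let $A_n=\{x\in Y:\rho(Tx-TP_nx)\le\varepsilon\}$, so that $\gamma(A_n)\to1$. By (2), applied to the complements, $\gamma(A_n+a)\to1$ uniformly in $|a|\le R$. For large $n$, every such $a$ is therefore a difference of two points of $A_n$, and $\rho(Ta-TP_na)\le2\varepsilon$.

On each weakly compact ball of $\ell^2$, the map $T$ is thus a uniform limit of the maps $TP_n$. It is consequently continuous there from the weak topology to $X$, and both claims follow. $\square$

### 2.2 Barycentres of likely balls

A random vector $V$ in $\mathbb R^n$ is *centred $\kappa$-subgaussian* if $\mathbb EV=0$ and $\mathbb P(|\langle\theta,V\rangle|\ge t)\le2e^{-t^2/(2\kappa^2)}$ for all unit vectors $\theta$ and all $t>0$. We use two results, in which $c_1,c_2>0$ are universal constants.

* The mean of $N$ independent copies of $V$ is centred $c_1\kappa/\sqrt N$-subgaussian [12, Proposition 2.6.1].
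* The vector $c_2V/\kappa$ has the law of $G_1+G_2+G_3$, where the $G_i$ are standard Gaussian vectors in $\mathbb R^n$, not necessarily independent [5, Corollary 1.2].

In the next two lemmata, fix $z$ and $\delta$ with $\ell=F_\delta(z)<\infty$. Let $W$ have the law of $\gamma$ conditioned on $T^{-1}B_\delta(z)$, and put $m=(\mathbb EW_k)_k$.

**Lemma 2.**

*(a) We have $|m|^2\le2\ell$. Hence the barycentre $b=Tm$ satisfies $|b|_E^2\le2\ell$.*

*(b) Each $P_n(W-m)$ is centred $\sqrt{6(1+\ell)}$-subgaussian.*

*(c) For $g\in E$ we have $F_\delta(z+g)\le\frac12(\sqrt{2\ell}+|g|_E)^2$.*

*Proof.* For $a\in\ell^2$, formula (1) gives

$$\mathbb Ee^{\langle a,W\rangle}=e^{|a|^2/2}\,\frac{\mu_0(B_\delta(z-Ta))}{\mu_0(B_\delta(z))}\le e^{\ell+|a|^2/2}.$$

The law of $W$ has a bounded $\gamma$-density, so $\mathbb E\langle a,W\rangle=\sum_ka_km_k$. Jensen's inequality with $a=P_nm$ gives $|P_nm|^2\le2\ell$, which proves (a). For general $a$, it shows that the ratio of masses is at least $e^{-|a||m|-|a|^2/2}$. This is Borell's classical argument for shifted sets, and it proves (c).

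By (a), $\mathbb Ee^{\langle a,W-m\rangle}\le e^{2\ell+|a|^2}$. Chernoff's bound then gives

$$\mathbb P(|\langle\theta,W-m\rangle|\ge t)\le2e^{2\ell-t^2/4}.$$

A probability is at most its $\lambda$-th power for $0<\lambda\le1$. With $\lambda=\log2/(\log2+2\ell)$ we obtain the bound $2e^{-\lambda t^2/4}$. Since $2/\lambda\le6(1+\ell)$, this proves (b). $\square$

Define

$$\omega(t)=3\inf\{\varepsilon>0:\mu_0(\{x:\rho(tx)\ge\varepsilon\})<1/3\}.$$

This function is nondecreasing, and $\omega(t)\to0$ as $t\to0$.

**Lemma 3** (The barycentre is close to the centre). *There is a universal constant $c$ such that, for every $N\in\mathbb N$,*

$$\rho(z-b)\le\omega\Big(c\sqrt{(1+\ell)/N}\Big)+N\sup_{x\in B_\delta(0)}\rho(x/N).$$

*Proof.* Let $\overline W$ be the mean of independent copies $W^1,\dots,W^N$ of $W$. Put $c=\sqrt6\,c_1/c_2$ and $t=c\sqrt{(1+\ell)/N}$. By lemma 2(b) and the two quoted results, $P_n(\overline W-m)$ has the law of $t(G_1+G_2+G_3)$. Therefore

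$$\mathbb P\big(\rho(TP_n(\overline W-m))>3\varepsilon\big)\le3\gamma\big(\rho(tTP_nx)\ge\varepsilon\big).$$

Both series converge almost surely, so the portmanteau theorem gives

$$\mathbb P\big(\rho(T\overline W-b)>3\varepsilon\big)\le3\mu_0\big(\rho(tx)\ge\varepsilon\big).$$

If $3\varepsilon>\omega(t)$, the right side is less than $1$, and $\rho(T\overline W-b)\le3\varepsilon$ with positive probability. Also $T\overline W-z=\sum_j(TW^j-z)/N$, where almost surely each $TW^j-z$ lies in $B_\delta(0)$. The triangle inequality finishes the proof. $\square$

### 2.3 An explicit Anderson inequality for $p$-norms

In a $p$-Banach space, let $C=\inf\{|g|_E/\|g\|:g\in E\setminus\{0\}\}$. This is positive by lemma 1.

**Lemma 4** (replaces the case $r=0$ of lemma 6 in [13]). *Let $X$ be a $p$-Banach space and $0<C'<C$. There is $\delta_0>0$ such that, for all $\delta<\delta_0$, $z\in X$ and $x\in B_\delta(z)$,*

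$$\frac{\mu_0(B_\delta(z))}{M_\delta}\le\exp\Big(1-\frac{C'^2\|x\|^2}{2}\Big).$$

*Proof.* We may assume $\ell=F_\delta(z)<\infty$. Here $\omega(t)=\omega(1)t^p$, so lemmata 2(a) and 3 give

$$\|x\|^p\le\|b\|^p+\|z-b\|^p+\delta^p\le(1+\ell)^{p/2}\Big[(\sqrt2/C)^p+\omega(c)N^{-p/2}+(N^{1-p}+1)\delta^p\Big].$$

Choose first $N$ and then $\delta_0$ so that the bracket is at most $(\sqrt2/C')^p$. Then $C'^2\|x\|^2\le2(1+\ell)$. $\square$

### 2.4 Small ball probabilities around converging sequences

**Lemma 5** (replaces lemmata 7–9 in [13]). *Let $\delta_n\to0$.*

*(a) If $F_{\delta_n}(z_n)$ is bounded, then $(z_n)$ has a convergent subsequence.*

*(b) If $z_n\to z$, then $\liminf_n F_{\delta_n}(z_n)\ge\frac12|z|_E^2$.*

*(c) Choose $y^\delta$ with $F_\delta(y^\delta)\le\delta$. Then $y^\delta\to0$, and $F_\delta(y^\delta+g)\le\frac12(\sqrt{2\delta}+|g|_E)^2$ for all $g\in E$.*

*Proof.* Suppose $F_{\delta_n}(z_n)\le L$, and let $b_n$ be the corresponding barycentres. Lemma 3 gives $\limsup_n\rho(z_n-b_n)\le\omega(c\sqrt{(1+L)/N})$ for every $N$. Hence $\rho(z_n-b_n)\to0$. Since $|b_n|_E^2\le2F_{\delta_n}(z_n)$, lemma 1 proves (a).

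For (b), we may pass to a subsequence along which $F_{\delta_n}(z_n)$ tends to its lower limit, and assume that this is finite. Then $b_n\to z$, and $|\cdot|_E$ is lower semicontinuous by lemma 1.

By (a) and (b), every sequence $(y^{\delta_n})$ has a subsequence converging to a point of Cameron–Martin norm zero. Thus $y^\delta\to0$. The inequality in (c) is lemma 2(c). $\square$

We keep the points $y^\delta$ from now on.

**Theorem 1.** *Let $X$ and $\mu_0$ be as in section 1.1, and let $\Phi$ be continuous with $e^{-\Phi}$ integrable. Assume either that $\Phi$ is bounded below, or that $X$ is a $p$-Banach space and $\Phi(x)\ge-K-\eta\|x\|^2$ for some $K\in\mathbb R$ and $0<\eta<C^2/2$.*

*(a) For every AMF and every $\delta_n\to0$, the sequence $(z^{\delta_n})$ has a subsequence converging in $X$ to a minimizer $\bar z\in E$ of $I$.*

*(b) Every minimizer of $I$ is the limit of an AMF.*

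*(c) If $F_\delta(0)\to0$, the strong modes of $\mu$ are exactly the minimizers of $I$. Otherwise $\mu$ has no strong mode.*

*Proof.* Put $J_\delta(z)=-\log\big(Z\mu(B_\delta(z))/M_\delta\big)$. A family is an AMF exactly when $J_\delta(z^\delta)-\inf J_\delta\to0$. If $z_n\to z$ and $\delta_n\to0$, continuity of $\Phi$ gives

$$J_{\delta_n}(z_n)=F_{\delta_n}(z_n)+\Phi(z)+o(1).\tag{4}$$

By lemma 5(c), $\limsup_{\delta\to0}J_\delta(y^\delta+g)\le I(g)$ for $g\in E$. Hence $\limsup_{\delta\to0}\inf J_\delta\le\inf I<\infty$.

There are $\theta<1$ and $K'$ such that $\Phi\ge-K'-\theta F_\delta(z)$ on $B_\delta(z)$, for all small $\delta$ and all $z$ with $F_\delta(z)<\infty$. Under the first assumption take $\theta=0$. Under the second, use lemma 4 with $2\eta<C'^2<C^2$ and take $\theta=2\eta/C'^2$. It follows that $J_\delta\ge(1-\theta)F_\delta-K'$.

Along an AMF, $F_\delta(z^\delta)$ is therefore bounded for small $\delta$. By lemma 5(a), a subsequence of $(z^{\delta_n})$ converges to some $\bar z$. Along it, lemma 5(b) and (4) give

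$$I(\bar z)\le\liminf J_{\delta_n}(z^{\delta_n})\le\limsup J_{\delta_n}(z^{\delta_n})\le\inf I.$$

This proves (a). Since $(\delta_n)$ was arbitrary, it also proves

$$\inf J_\delta\to\min I.\tag{5}$$

If $g$ minimizes $I$, then $(y^\delta+g)$ is an AMF by (5). This proves (b).

Every strong mode minimizes $I$ by (a). If $F_\delta(0)\to0$, then lemma 2(c) with $z=0$ gives $\limsup J_\delta(g)\le I(g)$, so every minimizer is a strong mode.

Conversely, let $g$ be a strong mode. Then $F_\delta(g)\to\frac12|g|_E^2$ by (4) and (5), while $\liminf F_\delta(2g)\ge2|g|_E^2$ by lemma 5(b). Inequality (3) forces $F_\delta(0)\to0$. $\square$

**Remark 1.** Part (b) shows that the minimizers of $I$ are always generalized modes in the sense of [3]. The condition in (c) holds for diagonal priors on $\ell^p$ with $0<p<1$, because each independent summand $|\sigma_k\xi_k-z_k|^p$ stochastically dominates $|\sigma_k\xi_k|^p$. The existence theorem of [8] thus extends to these spaces.

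**Remark 2.** Theorem 1 in [13] is stated without a lower bound on $\Phi$, but some condition at infinity is needed. On $\mathbb R$, take a smooth positive density with unboundedly high peaks escaping to infinity. Its potential is locally Lipschitz, and $|z^\delta|\to\infty$.

## 3 Limits of the extension

### 3.1 Gaussian priors without modes

We begin with a concrete $p$-norm and then treat an arbitrary prior.

**Lemma 6** (Special case $c_0$). *Let $0<p<1$ and equip $c_0$ with the $p$-norm $\|x\|=\sup_k(|x_{2k-1}|^p+|x_{2k}|^p)^{1/p}$. Let $\mu_0$ be the law of $(x_{2k-1},x_{2k})=(s_k+t_k,s_k-t_k)$, where the $s_k\sim N(0,4^{-k})$ and $t_k\sim N(0,16^{-k})$ are independent. Then $F_\delta(0)\to\infty$.*

*Proof.* Let $D=\{(s,t):|s+t|^p+|s-t|^p<1\}$ and $s_0=2^{-1/p}$. The section of $\overline D$ at $t=0$ is $[-s_0,s_0]$. We have $|s+t|+|s-t|=2\max(|s|,|t|)$, and the $p$-th power is strictly concave. Hence the section of $D$ at $t=s_0/2$ is an open set containing $[-s_0,s_0]$, and it has strictly larger measure.

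Now

$$\sqrt{2\pi}\,\sigma\,\mathbb P\big((\sigma\xi_1,\tau\xi_2+t)\in D\big)=\mathbb E\int e^{-s^2/(2\sigma^2)}\,1_D(s,\tau\xi_2+t)\,ds.$$

Let $\sigma\to\infty$ and $\tau\to0$, and apply Fatou's lemma at $t=s_0/2$ and its reverse form at $t=0$. This gives $R$ and $\kappa>1$ such that the first probability is at least $\kappa$ times the second whenever $\sigma\ge R$ and $\tau\le1/R$.

The mass of $B_\delta(0)$ is the product of these probabilities over $k$, with $t=0$, $\sigma=2^{-k}/\delta$ and $\tau=4^{-k}/\delta$. The number of $k$ with $\sigma\ge R$ and $\tau\le1/R$ tends to infinity as $\delta\to0$. Moving the centre in each of these blocks gains a factor $\kappa$. $\square$

For the rest of this subsection, $(X,\|\cdot\|)$ is an infinite-dimensional separable Banach space and $\mu_0$ is a centred Gaussian measure of full support. In particular $E$ is dense. Write $\beta(\delta)=\mu_0(\|x\|<\delta)$. We use Anderson's inequality for norm balls and the log-concavity of $\beta$ (see [2]), together with the following elementary fact.

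**Lemma 7.** *For $0<s<1$ we have $\beta(s\delta)/\beta(\delta)\to0$ as $\delta\to0$.*

*Proof.* Take $f_1,\dots,f_n\in X^*$ orthonormal in $L^2(\mu_0)$, and put $g_k=\int xf_k(x)\,d\mu_0$. Then $x=\sum_kf_k(x)g_k+x'$, where $(f_k(x))_k$ is a standard Gaussian vector independent of $x'$, and $f_k(x')=0$.

Given $x'$, let $A(\delta)=\{a\in\mathbb R^n:\|\sum_ka_kg_k+x'\|<\delta\}$. On this set $|a_k|\le\|f_k\|\delta$, so the Gaussian density is $(2\pi)^{-n/2}(1+o(1))$, uniformly in $x'$.

Put $\lambda=(1-s)/(2s)$. If $a_0\in A(s\delta)$, the triangle inequality gives $(1+\lambda)A(s\delta)-\lambda a_0\subset A(\delta)$. Comparing volumes and integrating over $x'$ yields $\limsup_{\delta\to0}\beta(s\delta)/\beta(\delta)\le(1+\lambda)^{-n}$. Now let $n\to\infty$. $\square$

**Theorem 2.** *Let $\mu_0$ be a centred Gaussian measure of full support on an infinite-dimensional separable Banach space, and let $0<p<1$ and $\varepsilon>0$. There is a $p$-norm $q$ with $(1-\varepsilon)\|\cdot\|\le q\le\|\cdot\|$ whose balls have the following properties as $\delta\to0$, for every continuous $\Phi$ that is bounded below.*

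*(a) For every $x$, $\mu(B_\delta(x))/\sup_z\mu(B_\delta(z))\to0$. Thus $\mu$ has no strong mode.*

*(b) For every $x$ there is $z$ with $\limsup\mu(B_\delta(z))/\mu(B_\delta(x))=\infty$. Thus $\mu$ has no weak mode.*

*(c) For $g,g'\in E$, $\mu(B_\delta(g))/\mu(B_\delta(g'))\to e^{I(g')-I(g)}$.*

*(d) For every sequence $(u_n)$ in $X$ there are indices $n(\delta)\to\infty$ and points $z^\delta$ with $\|z^\delta-u_{n(\delta)}\|\to0$ and $\mu_0(B_\delta(z^\delta))/\mu_0(B_\delta(0))\to\infty$.*

*Proof.* We enlarge the unit ball in directions that carry almost no prior mass. The enlargement is arranged so that suitable translates of the new ball catch most of a larger norm ball.

*Construction.* Put $t_0=20^{-1/(1-p)}$. After decreasing $\varepsilon$, we may assume that $\varepsilon\le1/9$ and that $(1-\varepsilon)^{-p}(1+t)^p\le1+t^p$ for $t_0\le t\le1$.

Let $(x_j)$ be dense in $\{\|x\|<1+\varepsilon/4\}$. For each $n$, make the following choices in order.

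* By lemma 7, choose $\delta_n>0$ with $8n\beta(\delta/2)\le2^{-n}\beta(3\delta/4)$ for all $\delta\le\delta_n$.
* By separability, choose a finite-dimensional subspace $L_n$ containing $x_1,\dots,x_n$ with
$$\mu_0\big(\operatorname{dist}(x,L_n)\ge\varepsilon\delta_n/16\big)\le2^{-n}\beta(3\delta_n/4).$$
* By Riesz's lemma, choose $v_n$ with $\|v_n\|=\operatorname{dist}(v_n,L_n)=\varepsilon/4$.

Let $\Lambda_n$ be the union of the lines $\mathbb R(x_j+v_n)$ for $j\le n$, and let $\Lambda=\bigcup_n\Lambda_n$. Define

$$q(x)=\min\big\{\|x\|,\ (1-\varepsilon)\|x\|+16\operatorname{dist}(x,\Lambda)\big\}.$$

This function is absolutely homogeneous and $17$-Lipschitz, and it lies between $(1-\varepsilon)\|\cdot\|$ and $\|\cdot\|$. If $q(x)=1$ and $q(y)=t\le1$, then

$$q(x+y)\le\min\{1+20t,\ (1+t)/(1-\varepsilon)\}.$$

The first bound gives $q(x+y)^p\le1+t^p$ for $t\le t_0$, and the second gives it for $t\ge t_0$. Hence $q$ is a $p$-norm. From now on $B_\delta$, $M_\delta$, $F_\delta$ and $J_\delta$ refer to $q$.

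*Translates gain mass.* Let $\|x\|<1+\varepsilon/4$ and choose $j$ with $\|x-x_j\|<\varepsilon/32$. For all $n\ge j$,

$$q(x+v_n)\le(1-\varepsilon)(1+\varepsilon/2)+\varepsilon/2<1.$$

Thus every point of norm less than $(1+\varepsilon/4)\delta$ lies in $B_\delta(-\delta v_n)$ for all large $n$. Fatou's lemma gives $M_\delta\ge\beta((1+\varepsilon/4)\delta)$.

*The centred ball gains almost nothing.* Let $D=\{x:q(x)<1\le\|x\|\}$. Every $x\in D$ satisfies $\|x\|<9/8$ and $\operatorname{dist}(x,\Lambda)<\varepsilon/16$. Hence $D=\bigcup_nD_n$, where $D_n=\{x\in D:\operatorname{dist}(x,\Lambda_n)<\varepsilon/16\}$.

The set $D_n$ lies within $\varepsilon/16$ of $n$ segments of length $4$. It is therefore covered by $8n$ norm balls of radius $1/2$. For $\delta\le\delta_n$, Anderson's inequality gives

$$\mu_0(\delta D_n)\le8n\beta(\delta/2)\le2^{-n}\beta(3\delta/4).$$

If $x\in D_n$, then $\|x-t(x_j+v_n)\|<\varepsilon/16$ for some $j\le n$ and $t\in\mathbb R$. Since $\|x\|\ge1$, we have $|t|\ge1/2$, and so $\operatorname{dist}(x,L_n)\ge\varepsilon/8-\varepsilon/16=\varepsilon/16$. The choice of $L_n$ now gives $\mu_0(\delta D_n)\le2^{-n}\beta(3\delta/4)$ for $\delta>\delta_n$ as well. Summing over $n$,

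$$\mu_0(\delta D)\le\beta(3\delta/4)\qquad\text{for all }\delta>0.\tag{6}$$

Thus $\mu_0(B_\delta(0))\le2\beta(\delta)$, and lemma 7 yields $F_\delta(0)\to\infty$.

*Part (a).* We have $F_\delta(x)\to\infty$ for every $x$. This follows from (3) if $x\in E$, and from lemma 5(b) otherwise. Now apply (4) and (5).

*Part (b).* The masses of open balls are lower semicontinuous in the centre. Hence the sets

$$O_n=\bigcup_{\delta<1/n}\{z:\mu(B_\delta(z))>n\,\mu(B_\delta(x))\}$$

are open. For $g\in E$, the values $J_\delta(y^\delta+g)$ stay bounded above as $\delta\to0$, while $J_\delta(x)\to\infty$. So $y^\delta+g\in O_n$ for all small $\delta$, and $O_n$ is dense. Baire's theorem provides $z\in\bigcap_nO_n$.

*Part (c).* For $g\in E$, we combine (2), (6), Anderson's inequality, log-concavity and lemma 7 to get

$$\mu_0(g+\delta D)^2\le e^{|g|_E^2}\beta(3\delta/4)\beta(9\delta/8)\le e^{|g|_E^2}\beta(15\delta/16)^2=o(\beta(\delta)^2).$$

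The rest of $B_\delta(g)$ is the norm ball around $g$. By lemmata 2(c) and 5(b) for the original norm, its prior mass is $(e^{-|g|_E^2/2}+o(1))\beta(\delta)$. Continuity of $\Phi$ gives the claim.

*Part (d).* Take $g_n\in E$ with $\|g_n-u_n\|\le1/n$. Let $n(\delta)\to\infty$ so slowly that $|g_{n(\delta)}|_E^2\le F_\delta(0)/2$ for small $\delta$. For $z^\delta=y^\delta+g_{n(\delta)}$, lemma 5(c) gives $F_\delta(0)-F_\delta(z^\delta)\ge F_\delta(0)/2-2\delta\to\infty$. $\square$

**Remark 3.** By part (d), none of lemmata 6–9 in [13] extends to $p$-norms for any $p<1$. For lemma 6 there, take $u_n$ constant and nonzero. For lemma 7 take $u_n$ constant and outside $E$, and for lemma 8 take $u_n=0$. For lemma 9 take an orthonormal sequence in a Hilbert space. In each case the ratio that should stay bounded tends to infinity.

### 3.2 How far a most likely ball can be from the origin

Let $0<p<1$. Adapting Kalton's terminology [6], we call a $p$-Banach space *$p$-natural* if there are $\sigma$-finite measures $\nu_i$, linear maps $U_i:X\to L^p(\nu_i)$ and a constant $c_X$ with

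$$\|x\|\le\sup_i\|U_ix\|_p\le c_X\|x\|.$$

Examples are $L^p$, the spaces $\ell^s(L^p)$ for $p\le s<\infty$, and their closed subspaces. Put

$$r(\delta)=\delta^p\log(1/\delta)^{(1-p)/2}.$$

The lower bound is built from the following finite-dimensional blocks.

**Lemma 8.** *Let $d\ge100$ and $R^2=\frac14\log d$. There are $n\in\mathbb N$, $\theta>0$, a $p$-norm on $\mathbb R^d\times\mathbb R^n$ satisfying*

$$\max(\|t\|_p,|u|)^p\le\|(t,u)\|^p\le\|t\|_p^p+2|u|^p,\tag{7}$$

*and independent centred Gaussian vectors $G\in\mathbb R^d$, $G'\in\mathbb R^n$ with $\mathbb E|G|^2\le d/R^2$ and $\mathbb E|G'|^2=1$, such that the following holds. Under the law of $(G,G')$, every ball of radius $1$ with at least $e^{-\theta}$ times the supremal mass has a centre of norm at least $\frac12d^{1/p-1}$.*

*Proof.* Define

$$\|(t,u)\|^p=\min\Big\{\sum_i\big(\alpha_i^p+(\alpha_i')^p\big):\ \alpha,\alpha'\in[0,\infty)^d,\ \alpha-\alpha'=t,\ \sum_i(\alpha_i+\alpha_i')\ge|u|\Big\}.$$

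Admissible pairs can be added, scaled and swapped, so this is a $p$-norm. The lower bound in (7) follows from subadditivity of the $p$-th power. For the upper bound, add $\frac12|u|e_1$ to both the positive and the negative part of $t$.

The closed unit ball has the form $\{\|t\|_p\le1,\ |u|\le w(t)\}$, where

$$w(t)=\max\Big\{\sum_i(\alpha_i+\alpha_i'):\ \alpha,\alpha'\ge0,\ \alpha-\alpha'=t,\ \sum_i\big(\alpha_i^p+(\alpha_i')^p\big)\le1\Big\}.$$

The function $w$ is upper semicontinuous and invariant under signed permutations. It satisfies $\|t\|_1\le w(t)\le1$, and $w(t)=1$ only for $t=\pm e_i$. The unit sphere is Lebesgue null, since each ray meets it once.

Write $\Sigma(t)=\sum_it_i$, and let $Q$ be the orthogonal projection onto $\{\Sigma=0\}$. For a parameter $0<\tau\le1$, let $G$ have density

$$\varphi(t)\propto\exp\Big(-\frac{R^2|Qt|^2}{2}-\frac{\Sigma(t)^2}{2\tau^2}\Big),$$

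and let $G'\sim N(0,\mathrm{Id}/n)$. Then $\mathbb E|G|^2=(d-1)/R^2+\tau^2/d\le d/R^2$.

*Reduction to the points $\pm e_i$.* By Anderson's inequality in the second variable, the unit ball centred at $(y,y')$ has at most the mass of the one centred at $(y,0)$. Up to a factor independent of $y$, the latter mass is

$$f_n(y)=\int\varphi(y+t)\,\pi_n(dt),$$

where $\pi_n$ is the probability measure on $\{\|t\|_p\le1\}$ with density proportional to $\mathbb P(|G'|\le w(t))$.

The density of $|G'|$ is proportional to $s^{n-1}e^{-ns^2/2}$, and $se^{-s^2/2}$ increases strictly on $[0,1]$. Hence $\mathbb P(|G'|\le w_0)/\mathbb P(|G'|\le w_1)\to0$ as $n\to\infty$, whenever $0<w_0<w_1\le1$.

Outside any neighbourhood of $\{\pm e_i\}$ we have $\sup w<1$, while $\{w\ge w_1\}$ has positive volume for every $w_1<1$. By symmetry, $\pi_n$ therefore converges weakly to the uniform law on $\{\pm e_i\}$. Since $\varphi$ is bounded and Lipschitz, $f_n$ converges uniformly to

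$$f(y)=\frac1{2d}\sum_i\big(\varphi(y+e_i)+\varphi(y-e_i)\big).$$

*Location of the maxima.* Let $a\in\mathbb R^d$ with $\Sigma(a)=0$. We use $e^s\le1+s+s^2e^{|s|}$, $R|a|\le2R^2+|a|^2/8$, and $R^2e^{2R^2}/d\le1/8$, which holds for $d\ge100$. These give

$$\frac1d\sum_ie^{Ra_i}\le1+\frac{R^2|a|^2}{d}e^{R|a|}\le1+\frac{|a|^2}8e^{|a|^2/8}\le e^{|a|^2/4}.$$

Apply this with $a=\mp RQy$, noting that $|Q(y\pm e_i)|^2=|Qy|^2\pm2(Qy)_i+1-1/d$. After dividing $f$ and all $f_n$ by a common constant, we obtain

$$f(y)\le e^{-R^2|Qy|^2/4}\Big(e^{-(\Sigma(y)+1)^2/(2\tau^2)}+e^{-(\Sigma(y)-1)^2/(2\tau^2)}\Big),$$

with equality when $Qy=0$. In particular $f(y^*)\ge1$ for $y^*=(1/d,\dots,1/d)$.

The set $O=\{\|y\|_p>\frac12d^{1/p-1}\}$ is a neighbourhood of $\pm y^*$. So there is $\eta>0$, independent of $\tau$, such that each $y\notin O$ has $|Qy|\ge\eta$ or $\min_\pm|\Sigma(y)\pm1|\ge\eta$. Therefore

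$$\sup_{y\notin O}f(y)\le\max\Big\{e^{-R^2\eta^2/4}\big(1+e^{-1/(2\tau^2)}\big),\ 2e^{-\eta^2/(2\tau^2)}\Big\}.$$

Choose $\tau$ so small that this is less than $1$. Then choose $n$ and $\theta>0$ with $\sup_{y\notin O}f_n(y)<e^{-\theta}f_n(y^*)$. The claim follows from (7). $\square$

**Theorem 3.** *Let $0<p<1$.*

*(a) Let $\mu_0$ be a Gaussian series prior on a separable $p$-natural space. There is $K$ such that, for all small $\delta$, every $z$ with $F_\delta(z)\le\delta^2$ satisfies $\|z\|\le K\,r(\delta)$.*

*(b) Let $\psi>0$ satisfy $\psi(\delta)=o(r(\delta))$ as $\delta\to0$. There are a separable $p$-natural space, a Gaussian series prior, radii $\delta_k\to0$ and numbers $\theta_k>0$ such that every $z$ with $F_{\delta_k}(z)\le\theta_k$ satisfies $\|z\|\ge k\,\psi(\delta_k)$.*

Points satisfying either condition on $F_\delta$ always exist, and they include all exact maximizers.

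*Proof.* *(a)* Use $W$, $m$ and $b$ from lemma 2. Then $\|b\|\le\sqrt2\,\delta/C$. It remains to bound $\zeta=U_i(z-b)$ in $L^p(\nu_i)$, uniformly in $i$. Put $u_k=U_ih_k$ and $v=(\sum_ku_k^2)^{1/2}$. Below, $\lesssim$ hides constants depending only on $X$ and $\mu_0$.

First, $\int v^p\,d\nu_i\lesssim1$. To see this, let $S_n=\|\sum_{k\le n}\xi_ku_k\|_p^p$ and $v_n=(\sum_{k\le n}u_k^2)^{1/2}$. Then $\mathbb ES_n=\mathbb E|\xi_1|^p\int v_n^p\,d\nu_i$, and Minkowski's inequality gives $(\mathbb ES_n^2)^{1/2}\le\int v_n^p\,d\nu_i$. By the Paley–Zygmund inequality,

$$\mathbb P(S_n\ge\tfrac12\mathbb ES_n)\ge\tfrac14(\mathbb E|\xi_1|^p)^2 .$$

Every $S_n$ is bounded by the almost surely finite variable $c_X^p\sup_j\|TP_j\xi\|^p$. So $\mathbb ES_n$ is bounded uniformly in $n$ and $i$.

Next let $V_n=\sum_{k\le n}(W_k-m_k)u_k$. By lemma 2(b), $V_n(t)$ is centred $4v(t)$-subgaussian for almost every $t$, with $V_n(t)=0$ where $v(t)=0$. By Minkowski's inequality again, $\|V_n\|_p^p$ has bounded second moments. Almost surely $V_n-\zeta\to U_i(TW-z)$ in $L^p$, and this limit has norm at most $c_X\delta$. By uniform integrability we can fix $n$ such that

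$$\Delta(t)=\big(\mathbb E|V_n(t)-\zeta(t)|^p\big)^{1/p}\quad\text{satisfies}\quad\int\Delta^p\,d\nu_i\le2(c_X\delta)^p.$$

Let $L\ge3$. Pointwise in $t$,

$$|\zeta|=|\mathbb E(V_n-\zeta)|\le(4Lv+|\zeta|)^{1-p}\Delta^p+\mathbb E\big[(|V_n|+|\zeta|)\,1_{\{|V_n|>4Lv\}}\big].$$

The last event has probability at most $2e^{-L^2/2}\le1/4$. By Cauchy–Schwarz, the last term is at most $|\zeta|/4+O(ve^{-L^2/4})$. Young's inequality gives $|\zeta|^{1-p}\Delta^p\le|\zeta|/4+O(\Delta)$. Hence

$$|\zeta|\lesssim(Lv)^{1-p}\Delta^p+\Delta+ve^{-L^2/4}.$$

Take $p$-th powers, integrate, and apply Hölder's inequality to the first term:

$$\|\zeta\|_p^p\lesssim L^{p(1-p)}\delta^{p^2}+\delta^p+e^{-pL^2/4}.$$

The choice $L^2=4\log(1/\delta)$ proves (a).

*(b)* Apply lemma 8 in dimensions $d_k$, to be chosen below, and denote the resulting objects by $R_k,\theta_k,G_k,G_k'$. Let $X$ be the $c_0$-sum of these blocks. It is $p$-natural by (7), since $|u|$ is a supremum of scalar linear functionals.

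Take the blocks independent, and let $\mu_0$ be the law of $(\delta_k(G_k,G_k'))_k$, where

$$\delta_k=2^{-k}R_k\,d_k^{-1/p}.$$

Expand $G_k$ and $G_k'$ in eigenbases of their covariances. By (7) and Hölder's inequality, the $p$-th power of the norm of each partial sum within block $k$ is at most

$$H_k=\delta_k^p\big(d_k^{1-p/2}|G_k|^p+2|G_k'|^p\big).$$

We have $\mathbb EH_k\le\delta_k^p(d_kR_k^{-p}+2)\le2\cdot2^{-kp}$. Thus $H_k\to0$ almost surely, and the Gaussian series converges in $X$.

The mass of a ball in $X$ is the product of its block masses. Suppose $F_{\delta_k}(z)\le\theta_k$. Changing only the $k$-th block of $z$ cannot raise this product above $M_{\delta_k}$. Hence the $k$-th factor is at least $e^{-\theta_k}$ times its supremum, and lemma 8 gives

$$\|z\|\ge\tfrac12\delta_kd_k^{1/p-1}=\tfrac12\delta_k^p\,(2^{-k}R_k)^{1-p}.$$

For fixed $k$, let $d_k\to\infty$. Then $\delta_k\to0$ and $R_k^2\sim\frac p4\log(1/\delta_k)$, so the right side is asymptotic to a positive multiple of $r(\delta_k)$. We can therefore choose $d_k$ so large that $\delta_k<1/k$ and the right side exceeds $k\psi(\delta_k)$. $\square$

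**Remark 4.** In an arbitrary separable $p$-Banach space, lemma 3 with $N=\lceil\delta^{-2p/(2-p)}\rceil$ gives the weaker bound $\|z\|=O(\delta^{p/(2-p)})$ when $F_\delta(z)\le\delta^2$. We do not know whether the order $r(\delta)$ holds in that generality. We also do not know whether $F_\delta(0)\to0$ for every Gaussian prior on $L^p$, $p<1$, with its usual $p$-norm.
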